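# Empirical likelihood inference and minimax rates for the monotone index model under feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the monotone index model when the regressors may depend on past responses through an unknown rule, without stationarity or mixing. We replace the regressor in the isotonic score by a recursively centered version. For bounded regressors, conditionally sub-Gaussian errors and any bounded monotone link, the new score is a martingale up to a remainder of order $n^{1/3}\log^2 n$, whatever the rule. The empirical likelihood ratio is asymptotically chi-squared if the variance of the score stabilizes at a rate above $n^{2/3}\log^5n$, and a modified test is asymptotically conservative without this condition. If the link is bi-Lipschitz and the regressors have bounded densities given the past, the score also yields a $\sqrt n$-consistent estimator. Without such randomness this rate can be lost. Suppose that the errors are Gaussian, the link is bi-Lipschitz, at least $s$ regressors are drawn at random, and the others are selected adaptively from $2n$ uniform points. Then the minimax rate for the index is exactly $\min\{s^{-1/2},n^{-1/3}\}$, whereas $n^{-1/2}$ is attainable whenever the selection ignores the responses.

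## 1. Introduction

In the monotone index model, the mean of a response is an unknown monotone function of a linear index. Balabdaoui, Durot and Jankowski (2019) obtained an $n^{-1/3}$ error bound for the least squares estimator of the index. Groeneboom and Hendrickx (2018) and Balabdaoui, Groeneboom and Hendrickx (2019) (hereafter BGH) reached the rate $n^{-1/2}$ with a score that multiplies isotonic residuals by the regressors. Otsu, Takahata and Xu (2019) (hereafter OTX) built an empirical likelihood on this score. Their aim was inference on the index that asks nothing of the link beyond monotonicity and boundedness.

These results assume random sampling. In many applications the regressors react to earlier responses: sellers revise prices after seeing sales, and physicians revise doses after seeing outcomes. The analyst who later receives the data rarely knows the rule.

Such feedback creates two obstacles. First, the isotonic score implicitly centers each regressor at a full-sample average. Under feedback this average depends on the errors, which is the mechanism behind the bias of Nickell (1981). Second, isotonic regression itself can break down. With errors $\pm1$, a sampler who bisects the range of the index can place every positive error to the right of every negative one, and the isotonic fit then interpolates the data. This is the familiar obstruction to learning thresholds online (Littlestone, 1988).

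Existing methods for dependent data restrict the rule or use knowledge of it. Du Roy de Chaumaray, Marbac and Patilea (2021) prove a Wilks theorem for index models under weak dependence, and Dong, Gao and Tjøstheim (2016) treat integrated regressors. Arya, Bhattacharjee and Sriperumbudur (2026) study index inference for a particular bandit procedure. Lin, Khamaru and Wainwright (2023) construct semiparametric estimating equations from the sampling probabilities. Leiner et al. (2026) also assume a known policy, and ask when it can be estimated instead. In our setting the rule may change in every period, so it generally cannot be estimated.

We show that the rule is not needed. A modification of the OTX statistic gives valid tests for every bounded monotone link and arbitrary bounded predetermined regressors (Theorem 1). For bi-Lipschitz links it gives $\sqrt n$-consistent estimation as soon as a fixed fraction of the regressors is drawn from bounded densities (Theorem 2 and Proposition 1). The analyst need not know which regressors these are. We then determine the exact cost of feedback in a Gaussian model of adaptive selection (Theorem 3). There, with no random draws, no estimator improves on $n^{-1/3}$. To our knowledge, these are the first results of either kind for an index model with an unknown link and an unknown adaptive rule.

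Several ingredients have precedents. Deshpande et al. (2018) apply predictable weights to full-sample residuals in linear models. Our weights combine differencing between nearby observations (Yatchew, 1997) with the respect for time order of Arellano and Bover (1995). They are computed on a dyadic tree with bounded node counts, as in Shrivastava et al. (2004). The convexity argument for power is related to the use of cyclic monotonicity by Shi, Shum and Song (2018). Lower bounds for adaptively sampled linear models are given by Lattimore (2023) and Lin, Ying, Ghosh, Khamaru and Zhang (2023), and Chamberlain (2022) shows that feedback can destroy identification in panels.

Section 2 presents the method and its properties, and Section 3 gives the minimax rate. The proofs are in the appendix.

## 2. Main result

Let $(\mathcal F_t)$ be a filtration such that $X_t\in\mathbb R^d$ is $\mathcal F_{t-1}$-measurable and $Y_t$ is $\mathcal F_t$-measurable, with $d\ge2$ fixed. The model is

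$$Y_t=\psi_0(X_t'\alpha_0)+\epsilon_t,\qquad E[\epsilon_t|\mathcal F_{t-1}]=0,\qquad t=1,\dots,n, \tag{1}$$

where $\alpha_0$ lies on the unit sphere $\mathcal S_{d-1}$. The link $\psi_0$ belongs to the set $\mathcal M$ of monotone functions on $[-1,1]$, increasing or decreasing. Thus $\alpha_0$ is determined only up to sign, and we measure errors by the sine of the angle,

$$\delta(\alpha,\alpha_0)=\{1-(\alpha'\alpha_0)^2\}^{1/2}.$$

**Assumption.**

**A1:** *$\|X_t\|\le1$, and $E[\exp(\lambda\epsilon_t)|\mathcal F_{t-1}]\le\exp(\sigma^2\lambda^2/2)$ for all real $\lambda$.*

**A2:** *$\psi_0\in\mathcal M$ and $|\psi_0|\le K_0$.*

Any known bound on $\|X_t\|$ reduces to A1 by scaling. The data generating process may change with $n$ as long as the constants in the assumptions do not. Our results are therefore uniform in the link and in the rule that generates the regressors.

Fix a candidate $\alpha\in\mathcal S_{d-1}$, and let the columns of $\mathbb J_\alpha$ be an orthonormal basis of $\alpha^\perp$. For $n\ge3$ put

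$$U_t=X_t'\alpha,\qquad V_t=\mathbb J_\alpha'X_t,\qquad L=\lceil n^{1/3}\rceil,\qquad D=\lceil\log_2n\rceil .$$

For each $j=0,\dots,D$, partition $[-1,1]$ into $2^j$ dyadic intervals, called *cells*. Each cell $I$ carries a vector $H_I$, initially zero. Process the observations in time order as follows.

1. Assign observation $t$ to the largest cell $I$ that contains $U_t$ and has so far been assigned fewer than $L$ observations. If there is no such cell, drop the observation and set $w_t=0$.
2. If $t$ is assigned to $I$, set $w_t=V_t-H_I$, and then replace $H_I$ by $H_I+w_t/D$.

The weight $w_t$ depends only on $X_1,\dots,X_t$. Let $T$ be the set of observations that are not dropped, and let

$$\hat\psi_\alpha\in\arg\min_{\psi\in\mathcal M}\sum_{t\in T}\{Y_t-\psi(U_t)\}^2,$$

extended to $[-1,1]$ without enlarging its range. Our moment function and the empirical likelihood statistic, in dual form, are

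$$\hat g_t(\alpha)=w_t\{Y_t-\hat\psi_\alpha(U_t)\},\qquad \ell(\alpha)=2\sup_\lambda\sum_{t=1}^n\log\{1+\lambda'\hat g_t(\alpha)\}. \tag{2}$$

The supremum is over those $\lambda$ for which all the logarithms are defined. Suppressing $\alpha$ when convenient, write

$$S=\sum_t\hat g_t,\quad \hat\Sigma=\sum_t\hat g_t\hat g_t',\quad M=\sum_tw_t\epsilon_t,\quad W=\sum_tw_tw_t',\quad \Sigma_n=\sum_tw_tw_t'E[\epsilon_t^2|\mathcal F_{t-1}].$$

Call a nonrandom sequence $s_n\le n$ *admissible* if $s_n/(n^{2/3}\log^5n)\to\infty$. The leading case is $s_n=n$. For such a sequence define

$$\ell_R(\alpha)=S'(\hat\Sigma+s_nI)^{-1}S-\log\det(I+\hat\Sigma/s_n).$$

**Theorem 1.** *Suppose that A1–A2 hold, let $\alpha=\alpha_0$, and let $s_n$ be admissible.*

*(i) There is $C=C(d,\sigma,K_0)$ such that, with probability at least $1-n^{-d}$,*

$$\|S-M\|\le Cn^{1/3}\log^2n .$$

*(ii) If $\Sigma_n/s_n\xrightarrow{p}\Sigma$ for a nonrandom positive definite $\Sigma$, then $\ell(\alpha_0)\xrightarrow{d}\chi^2_{d-1}$. If the probability space and filtration do not depend on $n$, then $\Sigma$ may be random and almost surely positive definite.*

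*(iii) With no condition on $\Sigma_n$, for every $a\in(0,1)$,*

$$\limsup_{n\to\infty}P\{\ell_R(\alpha_0)\ge2\log(1/a)\}\le a .$$

**Remark 1.** Parts (i) and (iii) require of the regressors only that they are bounded and predetermined. They may be discrete, nonstationary, or bounded functions of lagged responses. The link may have jumps and flat parts. Confidence regions follow by inverting either test. Dropping observations protects against the bisection described in the introduction, and it occurs only if more than $L$ index values fall in an interval of length $2/n$. The integers $L$ and $D$ play the role of smoothing parameters, but the same values serve for every link and every rule.

To discuss precision, let $\Theta\subset\mathcal S_{d-1}$ be a parameter set containing $\alpha_0$, possibly the whole sphere. Let $G_n$ be a maximal $n^{-1/2}$-separated subset of $\Theta$, and define

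$$\hat\alpha\in\arg\min_{\alpha\in G_n}S(\alpha)'W(\alpha)^{-1}S(\alpha), \tag{3}$$

where the criterion is infinite if $W(\alpha)$ is singular.

**Assumption.**

**A3:** *For one choice of the sign of $\alpha_0$, all difference quotients of $\psi_0$ lie in $[c_0,C_0]$, where $0<c_0\le C_0<\infty$.*

**A4:** *For some $c_1>0$ and some admissible $s_n$, $P\{\min_{\alpha\in G_n}\lambda_{\min}(W(\alpha))\ge c_1s_n\}\to1$.*

**Theorem 2.** *Suppose that A1–A4 hold, and put $\Lambda_n=1+\log(n/s_n)$.*

*(i) We have $\delta(\hat\alpha,\alpha_0)=O_p(\sqrt{\Lambda_n/s_n})$. In particular, $\hat\alpha$ is $\sqrt n$-consistent if $s_n$ is of order $n$.*

*(ii) Let $\alpha_n$ be nonrandom, with $\delta(\alpha_n,\alpha_0)\sqrt{s_n/\Lambda_n}\to\infty$ and $P\{\lambda_{\min}(W(\alpha_n))\ge c_1s_n\}\to1$. Then $\ell(\alpha_n)$ and $\ell_R(\alpha_n)$ tend to infinity in probability.*

The estimator (3) does not use $s_n$, and the matrices in A4 are observed. The next result gives a primitive condition for A4 and compares our score with that of OTX. Let $(\mathcal H_t)$ be any filtration to which $(X_t)$ is adapted.

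**Proposition 1.** *Suppose that A1–A2 hold. Suppose also that the conditional law of $X_t$ given $\mathcal H_{t-1}$ is at least $\gamma_tQ_t$. Here $\gamma_t\in[0,1]$ and the probability measure $Q_t$ are $\mathcal H_{t-1}$-measurable, and $Q_t$ has a Lebesgue density bounded by a constant $\bar f$.*

*(i) If $P\{\sum_t\gamma_t\ge s_n\}\to1$ for an admissible $s_n$, then A4 holds. The eigenvalue condition in Theorem 2(ii) also holds for every nonrandom $\alpha_n$.*

*(ii) Let $\gamma_t\equiv1$, $\alpha=\alpha_0$ and $m_t=E[V_t|U_t,\mathcal H_{t-1}]$. Suppose that $\sum_t\|m_t-m(U_t)\|^2=o_p(n)$ for a fixed continuous function $m$ on $[-1,1]$. Then*

$$\sum_t\|w_t-V_t+m(U_t)\|^2=o_p(n),\qquad S=\sum_t\{V_t-m(U_t)\}\epsilon_t+o_p(\sqrt n).$$

**Remark 2.** Part (i) applies with $s_n=n$ to any process with uniformly bounded transition densities. It also applies to a sampler who experiments with probability $\gamma_t$ and otherwise acts arbitrarily. Neither $\gamma_t$ nor $Q_t$ has to be known or to converge.

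**Remark 3.** Part (ii) covers iid data with a bounded density and continuous $m(u)=E[V|U=u]$. The expansion is then the same as equation (20) of OTX, so robustness to feedback does not increase the asymptotic variance of the score. When that variance is nonsingular, Theorem 1(ii) applies. The weighted chi-squared limit of OTX is replaced by $\chi^2_{d-1}$, and no bootstrap is needed.

## 3. Minimax rate

Proposition 1 counts only the randomized observations. One might hope that any design that turns out to be well spread would do as well. The following model shows that this is false.

A *pool* of $2n$ independent points is drawn uniformly from $\mathcal X=[-d^{-1/2},d^{-1/2}]^d$ and shown to a sampler. In each of $n$ periods, the sampler either takes an unused pool point or requests a *fresh* independent uniform point. The choice follows an arbitrary randomized rule based on the pool and the past observations. The response follows (1), with a standard normal error that is independent of everything determined earlier. The link satisfies $|\psi_0|\le3$ and has difference quotients in $[1/2,2]$. The analyst sees only $(X_t,Y_t)_{t\le n}$.

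Let $\mathcal P_n(s)$ be the set of laws obtained from all $\alpha_0\in\mathcal S_{d-1}$, all such links, and all rules that make at least $s$ fresh requests.

**Theorem 3.** *Let $s_n\in\{0,\dots,n\}$ be arbitrary, and put*

$$\rho_n=\min\{s_n^{-1/2},\,n^{-1/3}\}.$$

*(i) There is $c=c(d)>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde\alpha}\ \sup_{P\in\mathcal P_n(s_n)}P\{\delta(\tilde\alpha,\alpha_0)\ge c\rho_n\}\ge\tfrac13,$$

*where the infimum is over all estimators.*

*(ii) There is an estimator, which uses $s_n$, such that $\delta(\tilde\alpha,\alpha_0)=O_p(\rho_n)$ uniformly over $\mathcal P_n(s_n)$.*

*(iii) There is a randomized estimator such that $\delta(\tilde\alpha,\alpha_0)=O_p(n^{-1/2})$ uniformly over those laws in $\mathcal P_n(0)$ whose rule ignores the responses.*

**Remark 4.** By (iii), the loss in (i) is due to feedback and not to selection as such. If $s_n\ge n^{2/3}$, the adaptively chosen observations do not improve the worst-case rate at all, even when they make up almost the whole sample. If $s_n\le n^{2/3}$, the cube root rate is optimal. Hence neither the BGH estimator nor any other is uniformly $\sqrt n$-consistent on $\mathcal P_n(s_n)$ when $s_n=o(n)$.

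**Remark 5.** The proof of (i) constructs two mixtures of models, with different indices, whose stopping rules make the selected observations have exactly the same law. The rules depend on the link, as they may when agents know their environment better than the analyst does. If $s_n=o(n^{2/3})$, the total variation distance between the two mixtures tends to zero, although their indices differ by a multiple of $n^{-1/3}$.

## Appendix A. Mathematical appendix

The constants $C$ and $c$ depend only on $d$ and on the constants in the assumptions. Let $T_I$ be the set of observations assigned to the cell $I$, and fix a point $u_I\in I$. Each $H_I$ is a convex combination of zero and the $V_t$, and its increments are $w_t/D$. Hence

$$\|H_I\|\le1,\qquad\|w_t\|\le2,\qquad\Big\|\sum_{t\in T_I}w_t\Big\|\le D. \tag{4}$$

We use the method of mixtures (de la Peña, Klass and Lai, 2004; Abbasi-Yadkori, Pál and Szepesvári, 2011). Suppose that $A$ is a random positive semidefinite matrix with $E\exp(\lambda'M-\lambda'A\lambda/2)\le1$ for all $\lambda$. Integrating over $\lambda\sim N(0,I/v)$, for a constant $v>0$, gives

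$$E\big[\det(I+A/v)^{-1/2}\exp\{M'(A+vI)^{-1}M/2\}\big]\le1. \tag{5}$$

### A.1. Auxiliary lemmas

Throughout this subsection $\alpha$ is fixed.

**Lemma 1.** *For every function $g$ on $[-1,1]$ with total variation $\mathrm{TV}(g)$,*

$$\Big\|\sum_tw_tg(U_t)\Big\|\le2(L+D)(D+1)\mathrm{TV}(g)+D\|g\|_\infty+\frac{2D}L\sum_{t\in T}|g(U_t)| .$$

*Proof.* Let $\mathrm{osc}_I$ be the oscillation of $g$ on $I$. By (4),

$$\Big\|\sum_{t\in T_I}w_tg(U_t)\Big\|\le2L\,\mathrm{osc}_I+D|g(u_I)| .$$

If $T_I$ is nonempty and $I\ne[-1,1]$, then the parent cell $I^+$ has been assigned exactly $L$ observations. Therefore

$$|g(u_I)|\le\mathrm{osc}_{I^+}+L^{-1}\sum_{t\in T_{I^+}}|g(U_t)| .$$

Now sum over the occupied cells. Each parent has two children, the sets $T_I$ are disjoint, and the oscillations on each of the $D+1$ levels add up to at most $\mathrm{TV}(g)$. ∎

**Lemma 2.** *Under A1–A2, the following holds with probability at least $1-n^{-d}$. Let $f\in\mathcal M$ satisfy $|f|\le K_0$, and put $g=\hat\psi_\alpha-f$ and $\bar r=\max_{t\in T}|\psi_0(X_t'\alpha_0)-f(U_t)|$. Then*

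$$\max_{t\in T}|\epsilon_t|+\|g\|_\infty+\mathrm{TV}(g)\le C\sqrt D,\qquad\sum_{t\in T}g(U_t)^2\le C(n^{1/3}D^2+n\bar r^2), \tag{6}$$

$$\Big\|\sum_tw_tg(U_t)\Big\|\le C(n^{1/3}D^2+n^{2/3}D\,\bar r). \tag{7}$$

*Proof.* Since $\{t\in T\}\in\mathcal F_{t-1}$ and $|T|\le n$, A1 gives

$$P\{\max_{t\in T}|\epsilon_t|>x\}\le2n\exp\{-x^2/(2\sigma^2)\}.$$

Take $x=C\sqrt D$. The fitted values lie between the smallest and the largest retained response, so the first bound in (6) follows.

For an interval $B$, let $N(B)$ be the number of $t\in T$ with $U_t\in B$, and let $\xi(B)$ be the sum of their errors. For fixed $B$, the exponential supermartingale from A1 gives

$$P\{|\xi(B)|\ge x,\ N(B)\le k\}\le2\exp\{-x^2/(2\sigma^2k)\}.$$

Take a union bound over $k\le n$ and over the at most $4n^2$ intervals that are unions of cells of level $D$. With the required probability, $|\xi(B)|\le C\sqrt{DN(B)}$ for all these intervals.

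Any interval consists of such a union and parts of at most two cells of level $D$. Each of these cells contains at most $(D+1)L$ retained index values, because it lies in only $D+1$ cells. Hence

$$|\xi(B)|\le C\{\sqrt{DN(B)}+LD^{3/2}\}\quad\text{for every interval }B. \tag{8}$$

Put $R=\sum_{t\in T}g(U_t)^2$. The least squares property gives

$$R\le2\sum_{t\in T}\epsilon_tg(U_t)+2\bar r\sqrt{nR}.$$

The sets $B_y^+=\{\hat\psi_\alpha>y\ge f\}$ and $B_y^-=\{f>y\ge\hat\psi_\alpha\}$ are intervals, and they are empty unless $|y|\le C\sqrt D$. Moreover,

$$g=\int(1_{B_y^+}-1_{B_y^-})\,dy,\qquad\int\{N(B_y^+)+N(B_y^-)\}\,dy=\sum_{t\in T}|g(U_t)|\le\sqrt{nR}.$$

By (8) and the Cauchy–Schwarz inequality in $y$,

$$R\le CD^{3/4}(nR)^{1/4}+CLD^2+2\bar r\sqrt{nR}.$$

This proves the second bound in (6). Lemma 1 and $\sum_{t\in T}|g(U_t)|\le\sqrt{nR}$ then give (7). ∎

Put $\omega=\alpha'\alpha_0$ and $b=\mathbb J_\alpha'\alpha_0$, so that $X_t'\alpha_0=\omega U_t+b'V_t$ and $\|b\|=\delta(\alpha,\alpha_0)$. Define

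$$r_t=\psi_0(X_t'\alpha_0)-\psi_0(\omega U_t).$$

The next lemma shows that, up to a small remainder, the drift of the score points towards $\alpha_0$ along every sequence of regressors.

**Lemma 3.** *Under A1 and A3, $|r_t|\le C_0\|b\|$ and*

$$b'\sum_tw_tr_t\ge\frac{c_0}2\,b'Wb-CLD\|b\| .$$

*Proof.* The first claim is immediate. Extend $\psi_0$ to $\mathbb R$ so that A3 still holds. For a cell $I$ put

$$\phi_I(x)=\psi_0(\omega u_I+x)-\psi_0(\omega u_I),\qquad\Phi_I(x)=\int_0^x\phi_I .$$

The function $\Phi_I$ is convex and nonnegative, and $\Phi_I(0)=0$.

For $t\in T_I$, let $x=b'V_t$, and let $h$ and $h^+$ be the values of $b'H_I$ before and after the update. Then $b'w_t=x-h=D(h^+-h)$ and $x-h^+=(1-1/D)(x-h)$. By A3, convexity and $D\ge2$,

$$\begin{aligned}(x-h)\phi_I(x)&=(x-h)\{\phi_I(x)-\phi_I(h^+)\}+D(h^+-h)\phi_I(h^+)\\&\ge\frac{c_0}2(b'w_t)^2+D\{\Phi_I(h^+)-\Phi_I(h)\}.\end{aligned}$$

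Over $t\in T_I$ the last term telescopes to a nonnegative number, because $H_I$ starts at zero. Finally, $|r_t-\phi_I(b'V_t)|\le2C_0|I|$, where $|I|$ is the length of $I$, and $\sum_I|T_I|\,|I|\le2L(D+1)$. Summing over the cells proves the lemma. ∎

Let $w_t(x)$ be the weight that observation $t$ would receive if $X_t=x$, given the earlier regressors.

**Lemma 4.** *Given $\bar f$, there is $r_0>0$ with the following property for all large $n$. For every history, every unit vector $e\in\mathbb R^{d-1}$ and every law $Q$ on the unit ball with density at most $\bar f$,*

$$Q\{x:|e'w_t(x)|\le r_0\}\le1/20 .$$

*Proof.* A point is dropped only if its cell of level $D$ is full. There are at most $n/L$ full cells of that level, with total length at most $2/L$. Elsewhere, $e'w_t(x)$ equals $e'\mathbb J_\alpha'x$ minus a function of $\alpha'x$. Integrating first in the direction $\mathbb J_\alpha e$ bounds the probability by $\bar f\,2^{d-1}(2r_0+2/L)$. ∎

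### A.2. Proof of Theorem 1

Part (i) is (7) with $f=\psi_0$ and $\bar r=0$.

Let $[M]=\sum_tw_tw_t'\epsilon_t^2$. By (6),

$$\|\hat\Sigma-[M]\|\le4\sum_{t\in T}|g(U_t)|\,\{2|\epsilon_t|+|g(U_t)|\}=O_p(n^{2/3}D^{3/2}).$$

The matrix $[M]-\Sigma_n$ is a sum of martingale differences with bounded variances. Thus

$$\hat\Sigma-[M]=O_p(n^{2/3}D^{3/2}),\qquad[M]-\Sigma_n=O_p(\sqrt n),\qquad\max_t\|\hat g_t\|=O_p(\sqrt D). \tag{9}$$

For (ii) we use the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). It states that, under the conditional Lindeberg condition, a martingale array whose conditional variance converges in probability to a constant is asymptotically normal. If the filtrations are nested, the limiting variance may be random, and the convergence to the mixed normal law is stable.

The Lindeberg condition holds because

$$s_n^{-2}\sum_tE[\|w_t\epsilon_t\|^4|\mathcal F_{t-1}]\le Cn/s_n^2\to0.$$

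With the Cramér–Wold device, part (i) and (9), we obtain $\hat\Sigma/s_n\xrightarrow{p}\Sigma$ and $S'\hat\Sigma^{-1}S\xrightarrow{d}\chi^2_{d-1}$.

The remaining step is the usual quadratic approximation (Owen, 1990). By (9) and Taylor's theorem, uniformly for $z$ in bounded sets,

$$2\sum_t\log(1+z'\hat g_t/\sqrt{s_n})=2z'S/\sqrt{s_n}-z'\hat\Sigma z/s_n+o_p(1).$$

The left side is concave in $z$. The quadratic on the right has a maximizer of order $O_p(1)$ and an asymptotically nonsingular Hessian. Hence $\ell(\alpha_0)=S'\hat\Sigma^{-1}S+o_p(1)$, which proves (ii).

For (iii) we use the inequality $\exp(x-x^2/6)\le1+x+x^2/3$ (Delyon, 2009). It holds because the derivative of $\log(1+x+x^2/3)-x+x^2/6$ has the sign of $x$. Applying it to $x=\lambda'w_t\epsilon_t$ and conditioning successively gives

$$E\exp(\lambda'M-\lambda'A\lambda/2)\le1,\qquad A=\tfrac13[M]+\tfrac23\Sigma_n .$$

Let $\tilde\ell$ be $\ell_R(\alpha_0)$ with $(S,\hat\Sigma)$ replaced by $(M,A)$. By (5), $P\{\tilde\ell\ge x\}\le\exp(-x/2)$.

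Since $A=O_p(n)$, it follows that $M'(A+s_nI)^{-1}M=O_p(D)$. By admissibility, part (i) and (9),

$$\|S-M\|/\sqrt{s_n}=o_p(D^{-1/2}),\qquad\|\hat\Sigma-A\|/s_n=o_p(D^{-1}).$$

Therefore $\ell_R(\alpha_0)=\tilde\ell+o_p(1)$, and (iii) follows. ∎

### A.3. Proof of Theorem 2

For a given $\alpha$, apply Lemma 2 with $f(u)=\psi_0(\omega u)$, so that $\bar r\le C_0\|b\|$. We have

$$S=M+\sum_tw_tr_t-\sum_tw_tg(U_t).$$

Work on the event of Lemma 2 intersected with $\{\lambda_{\min}(W)\ge c_1s_n\}$. Put $Z=\|W^{-1/2}M\|$ and, if $b\ne0$, $e=b/\|b\|$. Admissibility gives $n^{2/3}D=o(s_n)$ and $n^{1/3}D^2=o(\sqrt{s_n})$. Hence Lemma 3 and (7) imply, for large $n$,

$$\|W^{-1/2}S\|\ge\frac{e'S}{\sqrt{e'We}}\ge\frac{c_0}4\|b\|\sqrt{e'We}-Z-1. \tag{10}$$

Orthogonal projection gives $\|W^{-1/2}\sum_tw_tr_t\|^2\le\sum_{t\in T}r_t^2$. Together with (7), this yields

$$\|W^{-1/2}S\|\le Z+C\sqrt n\,\|b\|+1. \tag{11}$$

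Next apply (5) with $A=\sigma^2W$ and $v=\sigma^2c_1s_n$. Since $\|W\|\le4n$,

$$P\{Z\ge x,\ \lambda_{\min}(W)\ge c_1s_n\}\le C(n/s_n)^{(d-1)/2}\exp\{-x^2/(4\sigma^2)\}. \tag{12}$$

*Part (i).* We have $|G_n|\le Cn^{(d-1)/2}$. By Lemma 2 and A4, (10) and (11) hold on all of $G_n$ with probability tending to one. Some grid point lies within $n^{-1/2}$ of $\alpha_0$. By (11) and (12), the minimum of $\|W^{-1/2}S\|$ over $G_n$ is therefore $O_p(\sqrt{\Lambda_n})$.

For an integer $k\ge1$, consider the grid points with

$$k\sqrt{\Lambda_n/s_n}<\delta(\alpha,\alpha_0)\le(k+1)\sqrt{\Lambda_n/s_n}.$$

There are at most $C(k^2\Lambda_nn/s_n)^{(d-1)/2}$ of them. At each, (10) gives $\|W^{-1/2}S\|\ge2c_2k\sqrt{\Lambda_n}-Z-1$, where $c_2=c_0\sqrt{c_1}/8$. By (12), the probability that the event in A4 holds and $Z\ge c_2k\sqrt{\Lambda_n}$ at such a point, for some $k\ge k_0$, is at most

$$C\sum_{k\ge k_0}(k^2\Lambda_n)^{(d-1)/2}\exp\Big\{(d-1)\Lambda_n-\frac{c_2^2k^2\Lambda_n}{4\sigma^2}\Big\}.$$

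This tends to zero as $k_0\to\infty$, uniformly in $\Lambda_n\ge1$. Outside that event, every grid point with $k\ge k_0$ has $\|W^{-1/2}S\|\ge c_2k_0\sqrt{\Lambda_n}-1$. Comparing with the minimum proves (i).

*Part (ii).* Let $\alpha=\alpha_n$ and $B=e'We+n\|b\|^2$. The inequalities below hold with probability tending to one. By (10) and (12), $e'S\ge c\|b\|\,e'We$. Consequently

$$\frac{e'S}{\sqrt{B\Lambda_n}}\ge c\min\Big\{\|b\|\sqrt{\frac{s_n}{\Lambda_n}},\ \frac{s_n}{\sqrt{n\Lambda_n}}\Big\}\to\infty. \tag{13}$$

We have $\hat g_t=w_t\{\epsilon_t+r_t-g(U_t)\}$ and $[M]=\Sigma_n+O_p(\sqrt n)$, with $\Sigma_n\le\sigma^2W$. Thus (6) gives

$$e'\hat\Sigma e\le CB,\qquad\|\hat\Sigma\|\le Cn,\qquad\max_t\|\hat g_t\|\le C\sqrt D.$$

Take $\lambda=e/\sqrt B$ in (2), and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. This gives $\ell(\alpha_n)\ge2e'S/\sqrt B-C$. By the Cauchy–Schwarz inequality, $\ell_R(\alpha_n)\ge c(e'S)^2/B-C\Lambda_n$. Both bounds diverge by (13). ∎

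### A.4. Proof of Proposition 1

By Lemma 4, $E[w_tw_t'|\mathcal H_{t-1}]\ge\frac12\gamma_tr_0^2I$. For each $\alpha$, Azuma's inequality applied entrywise gives

$$\Big\|W-\sum_tE[w_tw_t'|\mathcal H_{t-1}]\Big\|\le C\sqrt{nD}=o(s_n) \tag{14}$$

with probability at least $1-n^{-d}$. A union bound over $G_n\cup\{\alpha_n\}$ proves (i).

For (ii), let $t\in T_I$. Let $z_t$ and $z_t^+$ be the values of $H_I-m(u_I)$ before and after the update, and put $\zeta_t=m_t-m(u_I)$. Then $z_t^+=z_t+w_t/D$ and $w_t=(V_t-m_t)+\zeta_t-z_t$. Expanding $\|z_t^+\|^2$ and using $2z_t'\zeta_t\le\|z_t\|^2+\|\zeta_t\|^2$, we obtain

$$\|z_t\|^2\le D(\|z_t\|^2-\|z_t^+\|^2)+2z_t'(V_t-m_t)+\|\zeta_t\|^2+4/D .$$

Sum over $t\in T$ and take expectations. The first term telescopes within each of the at most $1+2n/L$ occupied cells, and contributes $O(Dn/L)$. The second has mean zero, because $z_t1\{t\in T\}$ is determined by $U_t$ and $\mathcal H_{t-1}$. The third contributes $o(n)$. This follows from the hypothesis on $m_t$, the uniform continuity of $m$, and the fact that only $O(L)$ observations are assigned to cells longer than any fixed length.

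Thus $E\sum_{t\in T}\|z_t\|^2=o(n)$. The expected number of dropped observations is $O(n/L)$, by the proof of Lemma 4. Hence $E\sum_t\|w_t-V_t+m(U_t)\|^2=o(n)$. The expansion of $S$ now follows from the orthogonality of martingale differences and Theorem 1(i). ∎

### A.5. Proof of Theorem 3(i)

Write $s=s_n$, and let $u$ and $v$ denote the first two coordinates of a point of $\mathcal X$.

*Step 1: two families of regression functions.* Divide the range of $u$ into $K=\lceil n^{1/3}\rceil$ bins of equal width $\Delta$. Let $\varphi_j$ vanish outside bin $j$, equal one at the points of the bin that are at least $\Delta/16$ from its ends, and be linear in between. The *core* of a bin consists of its points at least $\Delta/8$ from its ends.

Let $\theta_1,\dots,\theta_K$ be independent and uniform on $[-\tau,\tau]$, where $\tau=\Delta/32$. The function

$$f_\theta(z)=z+\sum_j\theta_j\varphi_j(z)$$

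has difference quotients in $[1/2,3/2]$. Let $h=c_*\rho_n$, where $c_*\le1/4$ is small enough that $h\le\Delta/16$.

Under hypothesis $k\in\{0,1\}$, the regression function is $f_\theta(u+khv)$. After the index is normalized, the link satisfies the conditions of Section 3. The two indices are at distance $h/\sqrt{1+h^2}$ in the metric $\delta$. If $u$ lies in the core of bin $j$, then

$$y:=Y-u=\theta_j+khv+\epsilon. \tag{15}$$

The sampler begins with $s$ fresh draws; call these data $\mathcal E$. Under hypothesis 0, the $\theta_j$ are independent given $\mathcal E$. Let $\pi_j$ be the posterior density of $\theta_j$ under that hypothesis. It is log-concave, being a Gaussian likelihood restricted to $[-\tau,\tau]$.

*Step 2: the rules.* The sampler then visits the bins in turn. In bin $j$, it takes the pool points in the core in increasing order of $v$, say $v_1\le\dots\le v_N$. Before each point it may abandon the bin. After the last bin it takes the unused pool points in a fixed order. The data are the first $n$ observations of this process.

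To specify when bin $j$ is abandoned, put $v_0=0$ and $\kappa_i=h(v_i-v_{i-1})$, so that $\sum_i|\kappa_i|\le3h$. Write $y^i=(y_1,\dots,y_i)$, and let $\phi$ be the standard normal density. Starting from $q_0=\pi_j$, define

$$p_i(\mu,y^{i-1})=\min\{q_{i-1}(\mu,y^{i-1}),\ q_{i-1}(\mu-\kappa_i,y^{i-1})\},$$

$$q_i(\mu,y^i)=p_i(\mu,y^{i-1})\,\phi(y_i-\mu).$$

Under hypothesis $k$, having taken $i-1$ points, the sampler takes the next one with probability

$$\frac{p_i(\theta_j+khv_i,\ y^{i-1})}{q_{i-1}(\theta_j+khv_{i-1},\ y^{i-1})}, \tag{16}$$

where $0/0=0$. This ratio is at most one: use the first term of the minimum if $k=0$, and the second if $k=1$.

For each $\theta$ and $k$ we have thus defined a member of $\mathcal P_n(s)$. Let $P_k$ be the mixture over $\theta$. Let $P_1'$ be defined like $P_1$, except that the fresh responses have mean $f_\theta(u)$. Given $\theta$, the means of the fresh responses under $P_1$ and $P_1'$ differ by at most $3h/2$, and the later mechanism is the same. Pinsker's inequality gives

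$$d_{TV}(P_1,P_1')\le h\sqrt s. \tag{17}$$

*Step 3: the records of the bins have the same law.* The pool, $\mathcal E$ and $\theta$ have the same joint law under $P_0$ and $P_1'$. Condition on the pool and $\mathcal E$, which makes the bins independent.

By (15), (16) and induction on $i$, the subdensity of $(\theta_j,y^i)$ on the event that at least $i$ points are taken is

$$q_i(\theta_j+khv_i,\ y^i).$$

Here $k=0$ for $P_0$ and $k=1$ for $P_1'$. Integration over $\theta_j$ removes the shift. The subdensity of $y^i$ on the event that exactly $i$ points are taken is therefore

$$\int\{q_i(\mu,y^i)-p_{i+1}(\mu,y^i)\}\,d\mu,\qquad p_{N+1}:=0, \tag{18}$$

for both values of $k$. So everything observed up to the end of the last bin has the same law under $P_0$ and $P_1'$.

*Step 4: few bins are abandoned.* Shifts, products and minima of log-concave functions are log-concave. Hence every upper level set of $q_i(\cdot,y^i)$ is an interval. Intersecting an interval with its shift by $\kappa$ shortens it by at most $|\kappa|$. Integrating over the levels shows that, for $i<N$, (18) is at most

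$$|\kappa_{i+1}|\sup_\mu q_i(\mu,y^i)\le|\kappa_{i+1}|\sup_\mu\ \pi_j(\mu)\prod_{l\le i}\phi(y_l-\mu).$$

Now condition only on the fresh and pool covariates, and let $N_j$ be the number of them in bin $j$. Let $\mathcal L_\mu$ be the product of $\prod_{l\le i}\phi(y_l-\mu)$ and the density, under hypothesis 0, of the fresh responses in bin $j$ when $\theta_j=\mu$. This is a probability density whose Fisher information in $\mu$ is at most $N_j$. Integrating the last supremum over $y^i$ and averaging over the fresh responses gives

$$\frac1{2\tau}\int\sup_{|\mu|\le\tau}\mathcal L_\mu\le\frac1{2\tau}\Big(1+\int_{-\tau}^\tau\!\int|\partial_\mu\mathcal L_\mu|\,d\mu\Big)\le\frac1{2\tau}+\sqrt{N_j},$$

where the unlabelled integrals are over the responses. So bin $j$ is abandoned with conditional probability at most $3h\{(2\tau)^{-1}+\sqrt{N_j}\}$.

By binomial tail bounds, with probability tending to one, $N_j\le4n/K$ for all $j$ and the cores contain at least $1.4n$ pool points. On this event each bin is abandoned with probability at most $Chn^{1/3}\le1/20$, provided $c_*$ is small. The bins are independent given the covariates. Hence, with probability tending to one, at most $K/10$ bins are abandoned, and at most $0.4n$ core points are lost. All $n$ observations are then collected by the end of the last bin.

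By Step 3 and (17), the laws of the data satisfy

$$d_{TV}(P_0,P_1)\le h\sqrt s+o(1)\le\tfrac14+o(1).$$

An estimator whose error is less than half the distance between the two indices identifies $k$. Under one of the two mixtures, it must fail to do so with probability at least $3/8-o(1)$. This proves (i). ∎

### A.6. Proof of Theorem 3(ii) and (iii)

Generate $n$ potential fresh points in advance. Then $X_1,\dots,X_n$ are distinct members of a collection $\mathcal Z$ of $3n$ independent uniform points.

*Part (ii) when $s_n\le n^{2/3}$.* Let $f_0(x)=\psi_0(x'\alpha_0)$. Bounded Lipschitz functions on an interval have sup-norm entropy of order $1/\varepsilon$. Hence the class of regression functions in Section 3 contains an $n^{-1/3}$-net $\mathcal N$ of itself, in sup-norm, with $\log|\mathcal N|\le Cn^{1/3}$. Let $\tilde f$ be the least squares estimator over $\mathcal N$, and let $\tilde\alpha$ be its index.

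Write $R(f)=\sum_t(f-f_0)^2(X_t)$. The exponential supermartingale with $\lambda=\pm1/4$ and a union bound show that, with probability tending to one,

$$\Big|\sum_t\epsilon_t(f-f_0)(X_t)\Big|\le R(f)/8+Cn^{1/3}\quad\text{for all }f\in\mathcal N .$$

Comparing $\tilde f$ with the element of $\mathcal N$ nearest to $f_0$ gives $R(\tilde f)\le Cn^{1/3}$.

Let $f\in\mathcal N$ have index $\alpha$, with $r=\|\alpha-\alpha_0\|>0$. In the direction $(\alpha_0-\alpha)/r$, the index $x'\alpha_0$ increases at rate $r/2$ and $x'\alpha$ decreases at rate $r/2$. Thus $f_0-f$ increases at rate at least $r/2$. For a small constant $c_3>0$, the set $\{|f-f_0|\le c_3r\}$ therefore has uniform probability at most $1/12$.

By Hoeffding's inequality, this set contains at most $n/2$ points of $\mathcal Z$, except with probability $\exp(-n/24)$. A union bound shows that, with probability tending to one, $R(f)\ge c_3^2r^2n/2$ for all $f\in\mathcal N$. Hence $\|\tilde\alpha-\alpha_0\|\le Cn^{-1/3}$ with probability tending to one, uniformly over the model.

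*Part (ii) when $s_n>n^{2/3}$.* We thin the sample to remove the logarithms in Theorem 2. Take $r_0$ from Lemma 4 for the uniform law on $\mathcal X$. Let $e_1,\dots,e_{N_0}$ be an $r_0/4$-net of the unit sphere in $\mathbb R^{d-1}$. Put $k=\lceil s_n/4\rceil$ and $n'=N_0k$. Define $L$, $D$ and the grid with $n'$ in place of $n$, and with $\Theta=\mathcal S_{d-1}$.

For each grid point $\alpha$, keep $N_0$ counters, initially zero. Process observation $t$ only if $|e_l'w_t(X_t)|>r_0$ for some $l$ whose counter is below $k$, and in that case increase every such counter by one. Otherwise drop the observation, leaving all cells unchanged.

Then $|T|\le n'$ and $\{t\in T\}\in\mathcal F_{t-1}$. Lemmas 1–4 and the proof of Theorem 2(i) use the sample size only as a bound on $|T|$ and to define $L$, $D$ and the grid. They also treat each $\alpha$ separately before taking union bounds. They therefore hold for the thinned construction with $n'$ in place of $n$.

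By Lemma 4, each fresh draw satisfies $|e_l'w_t(X_t)|>r_0$ with conditional probability at least $19/20$. There are at least $s_n$ fresh draws. By Azuma's inequality, all counters reach $k$ except with probability $N_0\exp(-cs_n)$.

Any unit vector $e$ is within $r_0/4$ of some $e_l$, and $\|w_t\|\le2$. So, when all counters reach $k$,

$$e'We\ge kr_0^2/4=cn'.$$

A union bound over the grid gives A4, with both $n$ and $s_n$ replaced by $n'$. The estimator (3) then has error $O_p(n'^{-1/2})=O_p(s_n^{-1/2})$.

*Part (iii).* If the rule ignores the responses, the errors are iid and independent of all the regressors. Put the observations in a uniformly random order and apply (3) with $\Theta=\mathcal S_{d-1}$. Assumptions A1–A3 hold in the new order, so it remains to verify A4 with $s_n=n$.

Each set $\{x:|e'w_t(x)|\le r_0\}$ is a union of at most $1+2n/L$ sets, each an intersection of at most four half-spaces. Unions of $k$ members of a fixed VC class have VC dimension $O(k\log k)$ (Blumer et al., 1989, Lemma 3.2.3). Our sets therefore lie in a nonrandom class of VC dimension $O(n^{2/3}\log n)$. By Lemma 4, each has uniform probability at most $1/20$. The Vapnik–Chervonenkis inequality shows that, with probability tending to one, every set of this class with probability at most $1/20$ contains at most $n/4$ points of $\mathcal Z$.

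Condition on such a $\mathcal Z$ and on the selected set. For $t\le n/2$, the $t$-th point in the random order is uniform among at least $n/2$ remaining points. Hence $|e'w_t|>r_0$ with conditional probability at least $1/2$, and the conditional mean of $w_tw_t'$ is at least $\frac12r_0^2I$. The argument of (14) now gives A4 with $s_n=n$, and Theorem 2(i) completes the proof. ∎
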